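# The exact statistical cost of incomplete measurements in low rank tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of rank $r$ in dimension $d$ has $D=2rd-r^2-1$ parameters, so estimating it requires at least $q=D/(d-1)\le 2r$ measurement bases. Acharya, Kypraios and Guţă showed that, for states with equal nonzero eigenvalues, $O(\epsilon^{-2}r\log d)$ random bases bring the asymptotic mean square error within a factor $1+\epsilon$ of its value for infinitely many bases. We determine this factor. With $k$ random bases it is $(k-1)/(k-q)$ as $d\to\infty$, uniformly over all ranks $1\le r\le d$. The number of bases needed is therefore $q+(q-1)/\epsilon$, with sharp constant, and we also prove an $O(r/\epsilon)$ bound valid in every dimension. For $k\ge5$, a single design obeys the formula at all pure states with nonzero outcome probabilities. For an arbitrary spectrum we obtain the error from an explicit system of $r$ equations. It follows that equal eigenvalues give the largest error, while nearly pure mixed states need a number of bases exponential in $1/\epsilon$ to reach relative accuracy $\epsilon$.

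## 1. Introduction

Quantum state tomography is the usual way of checking what an experiment has prepared [5], and its cost grows exponentially with the number of subsystems. Many states of interest have low rank, and compressed sensing shows that these can be recovered from incomplete measurements [6]. A measurement basis in $\mathbb C^d$ supplies $d-1$ independent probabilities, so the natural unit for the number of bases at rank $r$ is
$$
q:=\frac{D}{d-1}=2r-\frac{(r-1)^2}{d-1},\qquad D:=2rd-r^2-1 .
$$
Note that $r+1\le q\le 2r$.

Acharya, Kypraios and Guţă [1] asked how much statistical accuracy is lost when few bases are used. If $N$ copies of $\rho$ are divided equally among a set $\mathcal S$ of $k$ bases, an efficient estimator in the rank $r$ model has mean square error (MSE)
$$
\mathbb E\|\hat\rho-\rho\|_2^2=\frac1N{\rm Tr}\big(I(\rho|\mathcal S)^{-1}G\big)+o(N^{-1}).\tag{1}
$$
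Here $I(\rho|\mathcal S)$ is the Fisher information per copy and $G$ is the matrix of the Frobenius metric. For Haar random bases, with $\bar I$ the mean information, they studied the relative error
$$
RE(\rho|\mathcal S):={\rm Tr}\big(I(\rho|\mathcal S)^{-1}G\big)\big/{\rm Tr}\big(\bar I^{-1}G\big).
$$
Their theorem concerns the state $\rho_0$ with $r$ equal nonzero eigenvalues. It gives $|RE-1|\le\epsilon$ with probability $1-\delta$ for $k$ of order $\epsilon^{-2}r\log(2D/\delta)$. They pointed out that their simulations needed far fewer bases than this.

In this paper we compute the relative error. Our main result, Theorem 1, says that in large dimension and for every rank,
$$
RE(\rho_0|\mathcal S)\approx\frac{k-1}{k-q}.\tag{2}
$$
It also shows that $k=O(\epsilon^{-1}r\log(2/\delta))$ suffices in every dimension. Theorem 2 makes (2) simultaneous over pure states, and Theorem 3 gives the corresponding formula for every spectrum. Section 2 fixes the model, Sections 3 and 4 state and discuss the results, and the proofs are in the appendices.

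The closest earlier results are bounds on the error. Acharya and Guţă [2] extended the theorem of [1] to all spectra, with $r$ replaced by the inverse of the least nonzero eigenvalue. They also bounded the trace in (1) by $2(1+\epsilon)\frac{r+1}{r}D$ for any rank $r$ state, using $O(r\log D)$ bases. For pure states, Li and Liu [4] and Xiao, Yang and Zhu [3] proved that five random bases give a dimension independent lower bound on the Fisher information at all states at once. Theorem 3 of [3], combined with the symmetry of the Fisher spectrum of a pure state, gives $RE\le1+\epsilon$ from $O(\epsilon^{-1}\log(e/\epsilon))$ bases when $r=1$. The related problem of recovering a state from few random bases is treated in [7, 8]. To our knowledge, the limit (2) has not been determined before for any rank.

## 2. Tomography with Incomplete Random Measurements

Let $d\ge2$ and $1\le r\le d$. Let $\rho$ have nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ and support projection $P$, and put $Q=1-P$. We use an eigenbasis of $\rho$ as the standard basis. The design $\mathcal S$ consists of independent Haar unitaries $U_1,\dots,U_k$. The columns $u_{s,o}$ of $U_s$ form the $s$-th basis, and the outcome probabilities $p_{s,o}=\langle u_{s,o},\rho\,u_{s,o}\rangle$ are almost surely positive.

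The tangent space at $\rho$ to the rank $r$ states is
$$
T=\{X=X^*:\ QXQ=0,\ {\rm Tr}X=0\}=T_1\oplus T_2 .
$$
Here $T_1$ consists of the traceless matrices with $X=PXP$, and $T_2$ of the matrices with $X=PXQ+QXP$. Their dimensions are $r^2-1$ and $2r(d-r)$. We equip $T$ with the Frobenius inner product and define positive operators on it by
$$
\langle X,J_sX\rangle=\sum_{o=1}^d\frac{\langle u_{s,o},Xu_{s,o}\rangle^2}{p_{s,o}},\qquad J=\frac1k\sum_{s=1}^kJ_s,\qquad \bar J=\mathbb EJ_s .\tag{3}
$$
In an orthonormal basis of $T$, the operator $J$ has matrix $G^{-1/2}I(\rho|\mathcal S)G^{-1/2}$. Hence the trace in (1) is ${\rm Tr}J^{-1}$, and $RE={\rm Tr}J^{-1}/{\rm Tr}\bar J^{-1}$. Both are taken to be infinite if $J$ is singular.

We can also write $J_s=\sum_o v_{s,o}\otimes v_{s,o}/p_{s,o}$, where for a unit vector $u$
$$
v=uu^*-Quu^*Q-\tfrac1r\langle u,Pu\rangle P\tag{4}
$$
is the projection of $uu^*$ onto $T$. Since $\sum_ov_{s,o}=0$, each $J_s$ has rank at most $d-1$. Thus $J$ is singular whenever $k<q$.

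In asymptotic statements $d\to\infty$, and $r$, $k$ and the spectrum may depend on $d$ in any way unless they are declared fixed. We write $o_P$ and $O_P$ for orders of magnitude in probability over the design. The Schatten norms are $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and the constant $C$ may change from line to line.

## 3. An Exact Law for the MSE

We begin with the state $\rho_0=P/r$ considered in [1].

**Theorem 1.** *Let $\mathcal S$ consist of $k$ independent Haar random bases, and let $1\le r\le d$.*

*(i) In every dimension, $RE(\rho_0|\mathcal S)\ge1$ almost surely. There is an absolute constant $C$ such that, for all $\epsilon,\delta\in(0,1)$, we have $RE(\rho_0|\mathcal S)\le1+\epsilon$ with probability at least $1-\delta$ whenever*
$$
k\ge C\,\frac r\epsilon\,\log\frac2\delta .
$$

*(ii) If $d\to\infty$ and $\liminf k/q>1$, then*
$$
RE(\rho_0|\mathcal S)=1+\big(1+o_P(1)\big)\frac{q-1}{k-q}.
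$$

*(iii) If $d\to\infty$ and $\limsup k/q\le1$, then $RE(\rho_0|\mathcal S)\to\infty$ in probability.*

Part (ii) gives the excess error to relative accuracy $o(1)$, however large $k$ is. It therefore locates the required number of bases for any $\epsilon=\epsilon_d\in(0,1]$. For each fixed $\eta\in(0,1)$,
$$
\mathbb P\big(RE\le1+\epsilon\big)\to
\begin{cases}1&\text{if } k\ge q+(1+\eta)(q-1)/\epsilon,\\ 0&\text{if } k\le q+(1-\eta)(q-1)/\epsilon.\end{cases}
$$
In particular, the order $r/\epsilon$ in (i) is optimal.

For a pure state $q=2$. In large dimension, three bases double the MSE and 22 bases increase it by 5%. For that 5% accuracy the bound of [1] asks for about 7100 bases already at $d=16$.

The form of (2) has a simple heuristic explanation. When $r\ll d$, each $J_s/2r$ is close to a projection of relative rank $1/2r$, and these projections behave like free random variables. For $r=1$, the value $(k-1)/(k-2)$ is the Green function of the random walk on the $k$-regular tree [11]. For large rank, (2) becomes the inverse moment of the Marchenko–Pastur law [12].

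A limiting spectral distribution does not by itself control ${\rm Tr}J^{-1}$, since one small eigenvalue could dominate the trace. Proposition 5 rules this out for all ranks and spectra as soon as $k\ge(1+\eta)q$. Its proof uses the log-concavity of the diagonal of a randomly rotated matrix, together with the slicing theorem [18].

### 3.1 One design for all pure states

In Theorem 1 the state is chosen before the design. For pure states the order can be reversed. Call a pure state *regular* if all its $kd$ outcome probabilities are nonzero.

**Theorem 2.** *Fix $k\ge5$. As $d\to\infty$,*
$$
\sup_{\psi\ {\rm regular}}\left|RE(\psi\psi^*|\mathcal S)-\frac{k-1}{k-2}\right|\to0\quad\text{in probability}.
$$

Thus the five bases of [3, 4] give, asymptotically, exactly $4/3$ times the MSE of the infinite design at every regular pure state.

## 4. Equal vs Unequal Eigenvalues

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean one. For a probability vector $\lambda\in\mathbb R^r$ and $\alpha\in(0,1)$, consider the system
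$$
\mathbb E\,\frac{x_i\xi_i}{\sum_{j=1}^r(\lambda_j+x_j)\xi_j}=\frac\alpha r,\qquad i=1,\dots,r.\tag{5}
$$
By Lemma 6 it has exactly one nonnegative solution, which we denote by $x(\lambda,\alpha)$.

**Theorem 3.** *Let $\rho$ have any rank $r$ and any spectrum $\lambda$. If $d\to\infty$ and $1<\liminf k/q\le\limsup k/q<\infty$, then*
$$
{\rm Tr}\big(I(\rho|\mathcal S)^{-1}G\big)=\big(1+o_P(1)\big)(d-1)(k-1)\sum_{i=1}^rx_i(\lambda,q/k).
$$
*The deterministic factor on the right is at most $D\,\frac{k-1}{k-q}$, with equality for $\rho_0$. If instead $\limsup k/q\le1$, then $D^{-1}{\rm Tr}(I(\rho|\mathcal S)^{-1}G)\to\infty$ in probability.*

No lower bound on the nonzero eigenvalues is assumed. For fixed $\epsilon$, any rank $r$ state therefore has asymptotic MSE at most $(1+\epsilon+o_P(1))D/N$ with $\lceil q+(q-1)/\epsilon\rceil$ bases. In large dimension this removes both the factor $2(r+1)/r$ and the logarithm from the bound of [2].

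The authors of [1] regarded $\rho_0$ as the hardest state of its rank, and Theorem 3 confirms this for the absolute error. The relative error behaves differently. Near the boundary of the rank $r$ states the Fisher information fails to concentrate, as observed in [2]. We can now quantify the effect of this on the MSE.

**Corollary 4.** *Fix $r\ge2$ and $k>2r$, and let $d\to\infty$ along rank $r$ states with $\lambda_1\to1$. Then $RE(\rho|\mathcal S)$ converges in probability to a constant $\mathcal R_r(k)$, and*
$$
\mathcal R_r(k)=1+\frac{r-1+o(1)}{\log k}\qquad(k\to\infty).
$$

For these states, relative accuracy $\epsilon$ requires $k=\exp\big((r-1+o(1))/\epsilon\big)$ bases as $\epsilon\to0$.

## 5. Conclusions

We have found the large dimensional MSE of tomography with a finite number of random bases, for every rank and spectrum. It is of order $D/N$ as soon as the number of bases exceeds the parameter count $q$ by a fixed proportion. For equal eigenvalues, its excess over the infinite design is $(q-1)/(k-q)$.

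As in [1], these results concern the leading term of (1) as $N\to\infty$. We have not estimated the rate of convergence in $d$, and our proofs do not cover Pauli bases. The simulations in [1] found an excess of about 5% for 20 Pauli settings on a random pure state, close to the value $1/18$ given by (2). It would be interesting to know whether (2) holds for Pauli settings at typical states.

## Appendix A. Preliminary Bounds

We use the following known facts.

**(F1) Second moments.** If $u$ is uniform on the unit sphere of $\mathbb C^n$ and $Z$ is Hermitian, then
$$
\mathbb E\langle u,Zu\rangle^2=\frac{{\rm Tr}Z^2+({\rm Tr}Z)^2}{n(n+1)}.
$$

**(F2) Concentration** [20]. If $F(U_1,\dots,U_k)$ is $L$-Lipschitz for the metric $(\sum_s\|U_s-U_s'\|_2^2)^{1/2}$, then $\mathbb P(F\ge\mathbb EF+t)\le\exp(-dt^2/12L^2)$.

**(F3) Log-concavity.** For Hermitian $X$ and Haar $U$, the diagonal of $U^*XU$ has a log-concave law (compare [17]). Indeed, if $X$ has simple spectrum, the eigenvalues of the leading principal submatrices of $U^*XU$ are jointly uniform on the convex Gelfand–Tsetlin polytope [16]. The diagonal entries are differences of successive traces, so they are linear functions of these eigenvalues. The general case follows by taking weak limits.

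**(F4) Slicing theorem** ([18], in its equivalent form for densities [19]). There is an absolute constant $C$ such that a log-concave vector in $\mathbb R^\ell$ with invertible covariance $\Sigma$ has a density bounded by $C^\ell(\det\Sigma)^{-1/2}$.

**(F5) Sums over a basis.** If $f\in L^2(\mathbb{CP}^{d-1})$ and $u_1,\dots,u_d$ is a Haar basis, then ${\rm Var}\sum_of(u_o)\le2d\,{\rm Var}f(u_1)$. To see this, consider the map $f\mapsto\mathbb E[f(u_2)|u_1]$. On the $j$-th irreducible component of $L^2$ it acts as the value of the zonal function at an orthogonal point. In terms of Jacobi polynomials this value is
$$
P_j^{(d-2,0)}(-1)/P_j^{(d-2,0)}(1)=(-1)^j\Big/\tbinom{d-2+j}{j}.
$$
Hence ${\rm Cov}(f(u_1),f(u_2))\le{\rm Var}f(u_1)/(d-1)$.

**(F6) Perturbation.** Let $A,A'$ be positive $n\times n$ matrices, and suppose that $A-A'$ has at most $\ell$ singular values above $\gamma$. Then for $z>0$,
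$$
|{\rm Tr}(A+z)^{-1}-{\rm Tr}(A'+z)^{-1}|\le\ell/z+n\gamma/z^2 .
$$
This holds because the difference of the resolvents has norm at most $1/z$ and equals $(A+z)^{-1}(A'-A)(A'+z)^{-1}$. We call a sequence of random matrices of size $O(d)$ *negligible* if, for each $\gamma>0$, it has $o_P(d)$ singular values above $\gamma$. A negligible perturbation changes the trace of the resolvent by $o_P(d)$.

**Proposition 5.** *(a) For each $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. For every $d$, every state $\rho$ and every $k\ge(1+\eta)q$, we have $J\ge c_\eta$ with probability at least $1-2e^{-k(d-1)}$.*

*(b) There is $c>0$ such that, for $k\ge5$ and $d\ge10$, with probability at least $1-e^{-k(d-1)}$ we have $J\ge c$ at all regular pure states.*

Part (b) is due to [3, 4], and we derive it only to keep the paper self-contained. Comparing a small ball probability with the size of a net is a standard method [15], also used for pure states in [4]. Here (F3) and (F4) provide the small ball estimate at every rank.

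*Proof.* Put $n=k(d-1)$, $\gamma=\eta/4$ and $\ell=\lceil(1-\gamma)n\rceil$. Then $kd\le2n$, and $\ell-D\ge\gamma n$ because $D\le(1-\eta/2)n$. Define $\mathcal AX=(d\langle u_{s,o},Xu_{s,o}\rangle)_{s,o}\in\mathbb R^{kd}$. Let $\mathcal F$ be the family of $\ell$-element subsets of $\{1,\dots,k\}\times\{1,\dots,d-1\}$.

***A small ball estimate.*** Fix a traceless Hermitian $X$ with $\|X\|_2=1$. Within one basis the entries of $\mathcal AX$ are exchangeable and sum to zero, and by (F1) they have variance $d/(d+1)$. Their covariance matrix is therefore $\frac{d^2}{d^2-1}(\delta_{oo'}-\frac1d)$. A principal minor of order $j\le d-1$ is at least $1-j/d\ge1/(j+1)\ge2^{-j}$.

For $E\in\mathcal F$, the restriction $(\mathcal AX)_E$ thus has covariance determinant at least $2^{-\ell}$. It is log-concave by (F3), since products and marginals preserve log-concavity. An $\ell_1$ ball of radius $t$ in $\mathbb R^\ell$ has volume at most $(2et/\ell)^\ell$, and $\ell\ge3n/4$. So (F4) gives an absolute constant $C_1\ge1$ with
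$$
\mathbb P\big(\|(\mathcal AX)_E\|_1\le53\tau n\big)\le(C_1\tau)^\ell\qquad\text{for all }\tau>0.\tag{6}
$$

***An upper bound on $\mathcal A$.*** For the same $X$,
$$
\|\mathcal AX\|_1=d\sum_s\max_\sigma{\rm Tr}(\sigma U_s^*XU_s),
$$
where $\sigma$ runs over diagonal sign matrices. This function is $2d\sqrt k$-Lipschitz and has mean at most $kd$. By (F2) it exceeds $13kd$ with probability at most $e^{-3kd}$. The unit sphere of $T$ has a $\frac12$-net of size at most $5^D\le5^{kd}$. Hence, with probability at least $1-e^{-n}$,
$$
\|\mathcal AX\|_1\le26kd\,\|X\|_2\le52n\|X\|_2\qquad\text{for all }X\in T.\tag{7}
$$

***The smallest eigenvalue.*** Take $\tau=(6eC_1)^{-1/\gamma}$ and a $\tau$-net of the unit sphere of $T$ of size at most $(3/\tau)^D$. The probability that the event in (6) occurs for some net point and some $E\in\mathcal F$ is at most
$$
(3/\tau)^D2^n(C_1\tau)^\ell\le(6C_1\tau^\gamma)^n=e^{-n}.
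$$
If it does not occur and (7) holds, then $\|(\mathcal AX)_E\|_1\ge\tau n$ for every unit $X\in T$ and every $E\in\mathcal F$.

Since $\sum_{s,o}dp_{s,o}=kd\le2n$, at most $\gamma n$ pairs $(s,o)$ have $dp_{s,o}>2/\gamma$. Choose $E\in\mathcal F$ avoiding them. The Cauchy–Schwarz inequality gives
$$
\langle X,JX\rangle=\frac1{kd}\sum_{s,o}\frac{(\mathcal AX)_{s,o}^2}{dp_{s,o}}\ge\frac{\gamma}{4n}\cdot\frac{(\tau n)^2}{\ell}\ge\frac{\gamma\tau^2}4 .
$$
This proves (a).

For (b), replace the sphere of $T$ by the set of all matrices $(y\psi^*+\psi y^*)/\sqrt2$ with $y,\psi$ orthonormal. This set contains every unit tangent vector at every pure state, and it has a $\tau$-net of size $(C/\tau)^{4d}$. A difference $X$ of two of its elements has rank at most four, so $\|\mathcal AX\|_1\le kd\|X\|_1\le2kd\|X\|_2$. This deterministic bound replaces (7). Since $n\ge\frac98\cdot4d$, the argument applies with $4d$ in place of $D$, with $\eta=1/8$, and with a smaller constant $\tau$. Its conclusion holds for all $E\in\mathcal F$, so $E$ may depend on $\psi$. ∎

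**Lemma 6.** *For every probability vector $\lambda$, zero entries allowed, and every $\alpha\in(0,1)$, the system (5) has a unique nonnegative solution. It satisfies*
$$
0<x_i\le\frac{2\alpha}{r(1-\alpha)},\qquad\sum_ix_i\le\frac\alpha{1-\alpha},
$$
*with equality in the last bound when $\lambda$ is uniform. For fixed $r$, the solution is continuous in $(\lambda,\alpha)$.*

*Proof.* Nonnegative solutions are clearly positive. With $x_i=e^{t_i}$, they are the critical points of the strictly convex function
$$
\Psi(t)=\mathbb E\log\sum_j(\lambda_j+e^{t_j})\xi_j-\frac\alpha r\sum_jt_j .
$$
Writing $t_*=\max(0,t_1,\dots,t_r)$, we have
$$
\Psi(t)\ge(1-\alpha)t_*+\frac\alpha r\sum_j(t_*-t_j)+\mathbb E\log\xi_1 .
$$
Thus $\Psi$ is coercive and has exactly one critical point.

Put $f_i(\mu)=\mathbb E[\xi_i/\sum_j\mu_j\xi_j]$, so that $x_i=\alpha/(rf_i(\mu))$ at $\mu=\lambda+x$. The quantity $1/f_i(\mu)$ is the harmonic mean of $\sum_j\mu_j\xi_j$ under the probability measure $\xi_i\,d\mathbb P$. It is therefore concave in $\mu$, and at most the arithmetic mean $\mu_i+\sum_j\mu_j$.

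The function $\sum_i1/f_i$ is concave and symmetric. For a given value of $\sum_j\mu_j$ it is largest at the constant vector, where it equals $r\sum_j\mu_j$. Hence $\sum_ix_i\le\alpha(1+\sum_ix_i)$, which is the bound on the sum. It follows that $x_i\le\frac{2\alpha}r\sum_j\mu_j\le\frac{2\alpha}{r(1-\alpha)}$.

For uniform $\lambda$, the vector with entries $\alpha/(r(1-\alpha))$ solves (5). Continuity follows from boundedness, bounded convergence in (5), and uniqueness. ∎

## Appendix B. Proof of Theorem 3

The comparison with $D(k-1)/(k-q)$ is contained in Lemma 6, and $J$ is singular when $k<q$. For the remaining claims it suffices to argue along subsequences. We may therefore assume the following.

- We have $k\ge q$ and $q/k\to\alpha\in(0,1]$.
- Either $r\to\infty$, or $r$ and $k$ are constant.
- The mean spectral distribution of $J$ converges vaguely.

The last assumption means that
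$$
\varphi(z)=\lim D^{-1}\mathbb E\,{\rm Tr}(J+z)^{-1}
$$
exists for all $z>0$. Let $\varphi(0)\in[0,\infty]$ be its monotone limit as $z\downarrow0$. In each of the two regimes we shall prove:

**(A)** $D^{-1}{\rm Tr}(J+z)^{-1}\to\varphi(z)$ in probability for every $z>0$.

**(B)** If $\varphi(0)<\infty$, then $\alpha<1$ and $\varphi(0)=\lim\frac{k-1}q\sum_ix_i(\lambda,q/k)>0$.

These two statements imply the theorem. Suppose first that $\alpha<1$. By Proposition 5(a), $J\ge c$ with probability tending to one. Then $\varphi(0)\le1/c$, and on that event
$$
0\le D^{-1}{\rm Tr}J^{-1}-D^{-1}{\rm Tr}(J+z)^{-1}\le z/c^2.\tag{8}
$$
So $D^{-1}{\rm Tr}J^{-1}\to\varphi(0)$ by (A), and (B) identifies the limit. If $\alpha=1$, then (B) forces $\varphi(0)=\infty$, and (A) gives $D^{-1}{\rm Tr}J^{-1}\to\infty$.

### B.1 Growing rank

We use the leave-one-out method familiar from the Marchenko–Pastur law, removing a whole basis at a time. Put $R=(J+z)^{-1}$ and $R'=(J-J_1/k+z)^{-1}$.

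By (F6), replacing or deleting one basis changes ${\rm Tr}R$ by at most $2d/z$. The Efron–Stein inequality gives ${\rm Var}(D^{-1}{\rm Tr}R)=O(kd^2/D^2)=O(1/r)$. This proves (A), and shows also that $D^{-1}{\rm Tr}R'\to\varphi(z)$ in probability.

***The Gram matrix of one basis.*** Drop the index $s=1$, and let $V:\mathbb R^d\to T$ have columns $v_o$. We claim that for every fixed symmetric operator $B$ on $T$ with $\|B\|\le1$,
$$
\mathbb E\Big\|V^TBV-\frac{{\rm Tr}B}{d(d+1)}\mathbf 1\Big\|_2^2\le\frac{18D}{d^2}.\tag{9}
$$
By (F1), $\mathbb E\,v_o\otimes v_o=\mathbf 1/(d(d+1))$. Thus the diagonal entries have the stated mean, and $\mathbb E\|v_o\|_2^2\le D/d^2$. The gradient of $u\mapsto\langle v,Bv\rangle$ has length at most $4\|v\|_2$. The Poincaré inequality on $S^{2d-1}$ then bounds the variance of each diagonal entry by $16D/d^3$.

For the other entries, condition on $u_1$. The matrix $Bv_1$ is traceless, so its compression to $u_1^\perp$ has Frobenius norm and absolute trace at most $\|v_1\|_2$. By (F1) in dimension $d-1$,
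$$
\mathbb E[\langle v_2,Bv_1\rangle^2\,|\,u_1]\le\frac{2\|v_1\|_2^2}{d(d-1)}.
$$
Summing over all entries proves (9).

***The limiting equation.*** Let $\Xi=\frac dkV^TR'V$. Since $R'$ is independent of $V$, (9) gives
$$
\mathbb E\Big\|\Xi-\frac{{\rm Tr}R'}{k(d+1)}\mathbf 1\Big\|_2^2\le\frac{18D}{k^2z^2}=o(d).
$$
Therefore $\Xi-\alpha\varphi(z)\mathbf 1$ is negligible.

Put $\zeta_d=\sum_{j\le r}\lambda_j\xi_j$. Then $dp_o$ has the law of $\zeta_d/(d^{-1}\sum_{j\le d}\xi_j)$. We have $\mathbb E\zeta_d=1$, and $\mathbb E\zeta_d^{-1/2}\le\mathbb E\xi_1^{-1/2}<\infty$ by convexity. Along a further subsequence, $\zeta_d$ and $dp_o$ thus converge in law to a variable $\zeta$ with values in $(0,\infty)$.

Let $W={\rm Diag}(1/(dp_o))$ and $H=W^{1/2}\Xi W^{1/2}$. In the limit, the expected proportion of diagonal entries of $W$ above a level $h$ tends to zero as $h\to\infty$. So $H-\alpha\varphi(z)W$ is also negligible.

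The Woodbury identity gives ${\rm Tr}(RJ_1)/k={\rm Tr}\,H(1+H)^{-1}$. Symmetry between the bases gives $D-z\,\mathbb E{\rm Tr}R=\mathbb E{\rm Tr}(RJ_1)$. Divide by $kd$ and use (F6) and bounded convergence to obtain
$$
\alpha\big(1-z\varphi(z)\big)=\mathbb E\frac{\alpha\varphi(z)}{\zeta+\alpha\varphi(z)} .
$$
If $\varphi(0)<\infty$, we let $z\downarrow0$ and find that $t=\alpha\varphi(0)$ solves
$$
\mathbb E\frac t{\zeta+t}=\alpha.\tag{10}
$$
This forces $t>0$ and $\alpha<1$. The solution is unique, because the left side is strictly increasing in $t$.

Now let $x=x(\lambda,q/k)$. By Lemma 6, $\sum_jx_j$ is bounded and ${\rm Var}\sum_jx_j\xi_j=\sum_jx_j^2=O(1/r)$. Summing (5) over $i$ shows that every limit point of $\sum_jx_j$ solves (10). Hence $\sum_jx_j\to\alpha\varphi(0)$. Since $(k-1)/q\to1/\alpha$, this proves (B).

### B.2 Fixed rank

Now $r$ and $k\ge2$ are constant, $\alpha=2r/k$, and we may assume that $\lambda\to\lambda^\infty$. Some entries of $\lambda^\infty$ may vanish.

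***Passing to rectangular matrices.*** Let $\mathcal H$ be the real Hilbert space of complex $d\times r$ matrices, on which $U(d)$ acts by left multiplication. Embed $T_2$ isometrically in $\mathcal H$ by sending $X$ to the matrix $Y$ formed by the first $r$ columns of $\sqrt2X$. If $a\in\mathbb C^r$ consists of the first $r$ entries of $u$, then $\langle u,Xu\rangle=\sqrt2\,{\rm Re}(u^*Ya)$.

Let $K_\lambda(a)$ be the real rank one operator on row vectors $y\in\mathbb C^r$ with quadratic form
$$
\langle y,K_\lambda(a)y\rangle=\frac{2({\rm Re}\,ya)^2}{\sum_j\lambda_j|a_j|^2}.
$$
Let $\mathcal K_s$ be the operator on $\mathcal H$ that acts on row $o$ by $K_\lambda(a_{s,o})$. By (3), $J$ and $\frac1k\sum_sU_s\mathcal K_sU_s^*$ have the same compression to $T_2$. This subspace has bounded codimension in both $T$ and $\mathcal H$. By interlacing, the traces of the two resolvents differ by $O(1/z)$.

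***Decoupling.*** We next remove the dependence between $U_s$ and $\mathcal K_s$, treating each $s$ independently. Take a Haar unitary $U'$ and an independent standard complex Gaussian $r\times d$ matrix $\Gamma$ with columns $g_o$. Let $A'$ consist of the first $r$ rows of $U'$, and put $A=(\Gamma\Gamma^*)^{-1/2}\Gamma$.

Choose a unitary $O$, as a measurable function of $(A',A)$, with $A'O=A$ and ${\rm rank}(O-1)\le2r$. Then $U=U'O$ is Haar distributed. Indeed, its first $r$ rows are uniformly distributed, and its law is invariant under left multiplication by $1\oplus U(d-r)$.

In this coupling $U-U'$ has bounded rank, and $a_o=(\Gamma\Gamma^*)^{-1/2}g_o$. The operator $K_\lambda(a)$ is unchanged by rescaling $a$, and $\Gamma\Gamma^*/d\to1$. So $K_\lambda(a_o)-K_{\lambda^\infty}(g_o)\to0$ in probability, with a law that does not depend on $o$. Replacing $U$ by $U'$ and $K_\lambda(a_o)$ by $K_{\lambda^\infty}(g_o)$ is therefore a negligible perturbation.

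Finally, fix $h>0$. Let $\chi_h(g)$ be the indicator of $\|K_{\lambda^\infty}(g)\|\le h$, and put $\kappa_h=1-\mathbb E\chi_h$, so that $\kappa_h\to0$ as $h\to\infty$. Define
$$
B_s=\frac1kU_s'\Big(\bigoplus_o\chi_h(g_{s,o})K_{\lambda^\infty}(g_{s,o})\Big)U_s'^*,\qquad R=\Big(\sum_sB_s+z\Big)^{-1}.
$$
The truncation removes a term of rank at most $kd(\kappa_h+o_P(1))$. By (F6),
$$
\Big|\frac1D{\rm Tr}(J+z)^{-1}-\frac1{2rd}{\rm Tr}R\Big|\le\frac{k\kappa_h}z+o_P(1).\tag{11}
$$
In the next two steps, constants may depend on $r,k,h$ and $z$.

***Averaging over the unitary group.*** For a real linear operator $Z$ on $\mathcal H$, let $\mathcal E(Z)=\int UZU^*dU$. This is the orthogonal projection onto the algebra of right multiplications by complex $r\times r$ matrices. It is determined by the numbers $d^{-1}{\rm Tr}(FZ)$, where $F$ runs through a fixed basis of that algebra.

For $Z=R$ and $Z=RB_1$, these numbers are $O(d^{-1/2})$-Lipschitz in the unitaries, and they change by $O(1/d)$ when one $g_{s,o}$ is replaced. By (F2) and the Efron–Stein inequality their variances are $O(1/d)$. In particular $d^{-1}{\rm Tr}R$ concentrates, and letting $h\to\infty$ in (11) proves (A).

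Set $M=\mathbb E\,\mathcal E(R)$. Multiplying all the $g_{s,o}$ by one diagonal unitary preserves their law. So $M$ is right multiplication by a diagonal matrix ${\rm Diag}(m_1,\dots,m_r)$, and $(h+z)^{-1}\le m_i\le z^{-1}$. Symmetry between the bases gives $\mathbb E\,\mathcal E(RB_1)=(1-zM)/k$.

Let $H_b$ run through an orthonormal basis of the Hermitian $d\times d$ matrices, and put $L_bY=iH_bY$. Then
$$
\Big\|\frac1d\sum_bL_bZL_b+\mathcal E(Z)\Big\|_2\le\frac{\|Z\|_2}d.\tag{12}
$$
To check this, split $Z$ orthogonally into its complex linear and antilinear parts. The map $Z\mapsto\sum_bL_bZL_b$ sends the operator $Y\mapsto AYF$ to $Y\mapsto-({\rm Tr}A)YF$, so it equals $-d\,\mathcal E$ on the linear part. It sends $Y\mapsto A\bar YF$ to $Y\mapsto A^T\bar YF$, so it is an isometry on the antilinear part, where $\mathcal E$ vanishes. That transposed terms are of lower order is familiar from [21].

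***The limiting equation.*** We adapt the differentiation argument of Pastur and Vasilchuk [13]. The result is a matrix valued subordination relation of the kind introduced in [14].

Conjugating everything by $U_1'^*$ does not change $\mathcal E(R)$ or $\mathcal E(RB_1)$, so we may take $U_1'=1$. The operator $B'=\sum_{s\ge2}B_s$ is independent of $B_1$ and has the same law as $e^{tL_b}B'e^{-tL_b}$. Differentiating the conditional mean of the resolvent at $t=0$ gives
$$
0=\mathbb E\big[R[L_b,B']R\,\big|\,B_1\big]=\mathbb E\big[RL_b(1-B_1R)-(1-RB_1)L_bR\,\big|\,B_1\big].
$$
Multiply on the left by $-L_b/d$, sum over $b$, and apply (12). Then replace $\mathcal E(R)$ and $\mathcal E(RB_1)$ by their means, using the variance bounds above. With $\tilde R=\mathbb E[R|B_1]$, we get
$$
M(1-B_1\tilde R)=\Big(1-\frac{1-zM}k\Big)\tilde R+{\rm Err},\qquad\mathbb E\|{\rm Err}\|_2=O(1).
$$
Let $\Omega$ be right multiplication by ${\rm Diag}(\omega_i)$, where $\omega_i=(k-1+zm_i)/(km_i)\ge z$. The last equation reads $(B_1+\Omega)\tilde R=1-M^{-1}{\rm Err}$. Hence $\mathbb E\|\tilde R-(B_1+\Omega)^{-1}\|_2=O(1)$.

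Let $\Pi_i$ be the projection of $\mathcal H$ onto the $i$-th column. Since $\|\Pi_i\|_2=\sqrt{2d}$,
$$
m_i=\frac1{2d}\mathbb E\,{\rm Tr}(\Pi_i\tilde R)=\frac1{2d}\mathbb E\,{\rm Tr}\big(\Pi_i(B_1+\Omega)^{-1}\big)+o(1).
$$
On each row, $B_1+\Omega$ is a rank one perturbation of $\Omega$. Write $\xi_j$ for the squared moduli of the entries of the Gaussian vector in that row. The Sherman–Morrison formula gives
$$
m_i=\frac1{\omega_i}-\mathbb E\frac{\chi_h\,\xi_i/\omega_i^2}{k\sum_j\lambda_j^\infty\xi_j+2\sum_j\xi_j/\omega_j}+o(1).
$$
We multiply by $\omega_i$ and use $m_i\omega_i=1-(1-zm_i)/k$. This yields
$$
\mathbb E\frac{\chi_h\,y_i\xi_i}{\sum_j(\lambda_j^\infty+y_j)\xi_j}=\frac2k(1-zm_i)+o(1),\qquad y_i:=\frac2{k\omega_i}=\frac{2m_i}{k-1+zm_i}.\tag{13}
$$

***Removing the regularisation.*** Assume $\varphi(0)<\infty$. Choose $z_n\downarrow0$ and $h_n\to\infty$ with $\kappa_{h_n}/z_n\to0$. For each $n$, let $m^{(n)}$ be a limit point of $(m_1,\dots,m_r)$ as $d\to\infty$. It satisfies (13) with no error term.

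By (11), $\frac1r\sum_im_i^{(n)}\to\varphi(0)$, so the sequence $m^{(n)}$ has a finite limit point $m$. By bounded convergence in (13), $y=2m/(k-1)$ solves (5) for $\lambda^\infty$ and $\alpha=2r/k$. The left sides of (5) sum to less than one, so $\alpha<1$. Lemma 6 now gives $y=x(\lambda^\infty,\alpha)=\lim x(\lambda,q/k)$, and
$$
\varphi(0)=\frac1r\sum_im_i=\frac{k-1}{2r}\sum_iy_i>0 .
$$
Since $q\to2r$, this is (B). ∎

## Appendix C. Proof of Theorem 1

Throughout this appendix $\rho=\rho_0$. For one basis we write $P_{oo'}=\langle u_o,Pu_{o'}\rangle$ and $t_o=P_{oo}$, so that $p_o=t_o/r$ and $\sum_ot_o=r$.

***The information in one basis.*** The components of $v_o$ in $T_1$ and $T_2$ have squared norms $(1-1/r)t_o^2$ and $2t_o(1-t_o)$. The traces of $J_s$ over these two subspaces are therefore deterministic:
$$
{\rm Tr}_{T_1}J_s=r(r-1),\qquad{\rm Tr}_{T_2}J_s=2r(d-r).\tag{14}
$$
This is a blockwise form of the Gill–Massar identity [10].

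The subspaces $T_1$ and $T_2$, when nonzero, are inequivalent real irreducible representations of $U(r)\times U(d-r)$, and $\bar J$ commutes with this action. So (14) recovers the formula
$$
\bar J=\frac r{r+1}\mathbf 1_{T_1}\oplus\mathbf 1_{T_2}
$$
of [1, 9]. In particular, $\|\bar J^{-1}\|\le\frac32$, $\|\bar J-1\|_2\le1$ and ${\rm Tr}\bar J^{-1}=D+(r^2-1)/r$.

Any $X\in T$ equals $YP+PY^*$ with $Y=\frac12PXP+QXP$. Thus $\langle u_o,Xu_o\rangle^2\le4t_o|Y^*u_o|^2$, and $\langle X,J_sX\rangle\le4r\|Y\|_2^2\le2r\|X\|_2^2$. Together with (14), this gives
$$
0\le J_s\le2r,\qquad{\rm Tr}J_s\le D,\qquad\|J_s\|_2^2\le2rD.\tag{15}
$$

***Cancellation of the linear term.*** Put $\Delta_s=J_s-\bar J$ and $\Delta=J-\bar J$. If $J$ is invertible, then
$$
J^{-1}=\bar J^{-1}-\bar J^{-1}\Delta\bar J^{-1}+\bar J^{-1}\Delta J^{-1}\Delta\bar J^{-1}.
$$
The middle term has trace zero by (14). Hence
$$
{\rm Tr}J^{-1}-{\rm Tr}\bar J^{-1}=\|J^{-1/2}\Delta\bar J^{-1}\|_2^2\ge0.\tag{16}
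$$

***Part (i).*** The lower bound is (16). By (15), $\mathbb E\|\Delta\|_2^2\le2rD/k$, and replacing one basis changes $\|\Delta\|_2$ by at most $2\sqrt{rD}/k$. McDiarmid's inequality shows that, with probability at least $1-\delta/2$,
$$
\|\Delta\|_2^2\le\frac{2rD}k\Big(1+\sqrt{\log(2/\delta)}\Big)^2 .
$$
If the constant in (i) is large enough, then $k\ge2q$ and $2e^{-k(d-1)}\le\delta/2$. So $J\ge c_1$ with probability at least $1-\delta/2$, by Proposition 5(a). On the intersection of these events, (16) gives
$$
RE-1\le\frac{9\|\Delta\|_2^2}{4c_1D}\le\frac{Cr\log(2/\delta)}k .
$$

***Part (iii), and part (ii) for bounded $k/q$.*** Both follow from Theorem 3, because ${\rm Tr}\bar J^{-1}=D(1+O(1/d))$. In (ii), the quantity $(q-1)/(k-q)$ is then bounded away from $0$ and $\infty$, so an additive error $o_P(1)$ is also a relative one.

By passing to subsequences, it remains to prove (ii) when $k/q\to\infty$. We do this by evaluating (16).

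***The mean of $\|\Delta\|_2^2$.*** By (4), $\|v_o\|_2^2=2t_o-(1+1/r)t_o^2$, and $\langle v_o,v_{o'}\rangle=-|P_{oo'}|^2-t_ot_{o'}/r$ for $o\ne o'$. Therefore
$$
\frac{{\rm Tr}J_s^2}{r^2}=\sum_o\Big(2-\big(1+\tfrac1r\big)t_o\Big)^2+\sum_{o\ne o'}\frac{(|P_{oo'}|^2+t_ot_{o'}/r)^2}{t_ot_{o'}} .
$$
Since $\mathbb Et_o=r/d$ and ${\rm Var}\,t_o\le1/d$, the first sum has mean $d(2-r/d)^2+O(1)$. The second sum is at most $2+2\sum_{o\ne o'}|P_{oo'}|^4/t_o^2$. By (F1), $\mathbb E[|P_{oo'}|^4\,|\,u_o]\le2t_o^2/(d(d-1))$, so this sum has mean at most 6.

It follows that $\mathbb E{\rm Tr}J_s^2=qD(1+O(1/d))$. As ${\rm Tr}\bar J^2=D(1+O(1/d))$ and $q\ge2$,
$$
\mathbb E\|\Delta\|_2^2=\big(1+O(1/d)\big)\frac{(q-1)D}k.\tag{17}
$$
This is of order $rD/k$.

***The variance of $\|\Delta\|_2^2$.*** By (14), ${\rm Tr}(\Delta_1\Delta_2)={\rm Tr}(\Delta_1J_2)$. Given $J_2$, this is the centred version of $\sum_of(u_{1,o})$, where $f=\langle v,J_2v\rangle/p$. We have $0\le f\le4r^2$ and $\mathbb Ef\le D/d$. Hence (F5) gives $\mathbb E({\rm Tr}\,\Delta_1\Delta_2)^2\le8r^2D$. Also $\|\Delta_s\|_2^2\le3rD$.

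In the expansion $\|\Delta\|_2^2=k^{-2}\sum_{s,s'}{\rm Tr}(\Delta_s\Delta_{s'})$, terms indexed by distinct unordered pairs are uncorrelated. So
$$
{\rm Var}\|\Delta\|_2^2\le C\Big(\frac{r^2D^2}{k^3}+\frac{r^2D}{k^2}\Big)=o\big((rD/k)^2\big).\tag{18}
$$

***Completing part (ii).*** By (15), $\|\Delta_s\|\le2r$ and $\mathbb E\Delta_s^2\le\mathbb EJ_s^2\le2r$. Expand the fourth power and use ${\rm Tr}(\Delta_1\Delta_2)^2\le{\rm Tr}(\Delta_1^2\Delta_2^2)$ to get
$$
\mathbb E\|\Delta\|_4^4\le\frac{k(2r)^3D+3k^2(2r)^2D}{k^4}\le\frac{Cr^2D}{k^2}.
$$
With probability tending to one, $J\ge c_1$. On that event Hölder's inequality gives
$$
\|J^{-1/2}\Delta\bar J^{-1}-\Delta\|_2\le C\big(\|J-1\|_4+\|\bar J-1\|_4\big)\|\Delta\|_4\le C\big(1+\|\Delta\|_4\big)\|\Delta\|_4 .
$$
The right side is $O_P\big(D^{1/4}\sqrt{r/k}+\sqrt D\,r/k\big)$. This is $o_P(\sqrt{rD/k})$, because $D\to\infty$ and $k/r\to\infty$. Combining it with (16), (17) and (18), we obtain
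$$
RE-1=\big(1+o_P(1)\big)\frac{q-1}k=\big(1+o_P(1)\big)\frac{q-1}{k-q}.\qquad∎
$$

## Appendix D. Proofs of Theorem 2 and Corollary 4

***Theorem 2.*** We combine concentration with a net over diagonal matrices, as in proofs of uniform asymptotic freeness (see for instance [22]).

Identify the tangent space at $\psi$ with $\psi^\perp$ through $X=(y\psi^*+\psi y^*)/\sqrt2$. For regular $\psi$, the operator $J$ is the compression to $\psi^\perp$ of the operator $B(U,\Theta)$ on $\mathbb C^d=\mathbb R^{2d}$ with quadratic form
$$
\frac2k\sum_s|{\rm Re}(\Theta_sU_s^*y)|^2 .
$$
Here $\Theta_s$ is the diagonal unitary formed from the phases of $\psi^*u_{s,o}$.

Fix $z>0$, and put $F(U,\Theta)=\frac1{2d}{\rm Tr}(B(U,\Theta)+z)^{-1}$. For deterministic $\Theta$, Haar invariance shows that $\mathbb EF$ does not depend on $\Theta$. The function $F$ is $O(d^{-1/2})$-Lipschitz in $U$. By (F2), it deviates from its mean by more than $\gamma$ with probability at most $2e^{-c\gamma^2d^2}$.

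Also, $F$ is $O(1)$-Lipschitz in $\Theta$ for the operator norm, and the set of all $\Theta$ has a $\gamma$-net of size $(C/\gamma)^{kd}$. A union bound gives $\sup_\Theta|F-\mathbb EF|=o_P(1)$.

By interlacing, $D^{-1}{\rm Tr}(J+z)^{-1}$ therefore varies by $o_P(1)$ over all regular states. Proposition 5(b) and (8) extend this to $z=0$, where the quantity equals $RE$. At any one fixed state, Theorem 1(ii) identifies the limit as $(k-1)/(k-2)$. ∎

***Corollary 4.*** Invariance under conjugation by $P-Q$ shows that $\bar J$ preserves $T_1$ and $T_2$. Since $\rho\le r\rho_0$, we have $\bar J\ge1/(r+1)$. So $T_1$ contributes $O(1)$ to ${\rm Tr}\bar J^{-1}$.

For $X\in T_2$ we use the matrix $Y$ of Appendix B.2, whose first $r$ rows vanish. The direction of $a$ is uniform and independent of the last $d-r$ entries of $u$. Hence
$$
\langle X,\bar JX\rangle=d\,\mathbb E\frac{|u^*Ya|^2}{\sum_j\lambda_j|a_j|^2}=\sum_if_i(\lambda)|Y_i|^2,
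$$
where $Y_i$ is the $i$-th column and $f_i$ is as in the proof of Lemma 6. As $\lambda_1\to1$, bounded convergence gives $f_1\to1$, and Fatou's lemma gives $f_i\to\infty$ for $i\ge2$. Thus ${\rm Tr}\bar J^{-1}=(2+o(1))d$.

By Theorem 3 and Lemma 6, $RE$ converges in probability to
$$
\mathcal R_r(k)=\frac{k-1}2\sum_ix_i,\qquad x=x\big((1,0,\dots,0),\,2r/k\big).
$$
By uniqueness, $x_2=\dots=x_r=:w$, and $w\to0$ as $k\to\infty$ by Lemma 6. Put $\Sigma=(1+x_1)\xi_1+w\sum_{j\ge2}\xi_j$. Summing (5) over $i$ gives $\mathbb E[\xi_1/\Sigma]=1-2r/k$. The first equation of (5) then gives $x_1=2/(k-2r)$.

We have $\mathbb E(\xi_1+t)^{-1}=\log(1+1/t)+O(1)$ uniformly in $t>0$. Integrating first over $\xi_1$, the second equation of (5) becomes
$$
\frac2k=w\,\mathbb E\frac{\xi_2}\Sigma=\frac w{1+x_1}\Big(\log\frac1w+O(1)\Big).
$$
So $w=(2+o(1))/(k\log k)$, and
$$
\mathcal R_r(k)=\frac{k-1}{k-2r}+\frac{(k-1)(r-1)w}2=1+\frac{r-1+o(1)}{\log k}.\qquad∎
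$$
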